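# Learning Certified Linear Quadratic Regulators under Small Energy-Bounded Noise: the Approximation Threshold Is Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what relative error can be guaranteed, and at what computational cost, when a Linear Quadratic Regulator is learned from input-state data with bounded process noise. The benchmark is the smallest worst-case relative error that a linear time-invariant controller attains over the systems consistent with the data. For any compact noise set, under an explicit signal-to-noise condition, we determine this benchmark up to a higher-order term. A certainty-equivalence gain attains it to the same order. For energy-bounded noise, a semi-definite program certifies this gain with at most twice the benchmark, again up to a higher-order term. Every factor below two is NP-hard to achieve, even when that term is negligible. The hard instances have one input and perfectly conditioned data from several experiments.

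## 1 Introduction

A finite experiment with bounded noise determines only a set of systems. A data-driven design therefore has two outputs: a controller, and a statement about its performance that is valid throughout this set. We study how good these two outputs can be for the infinite horizon Linear Quadratic Regulator (LQR) problem.

*The relative error of learned regulators*

De Persis and Tesi (2021) asked for an LQR design with low complexity, no assumptions on the noise statistics, and a guaranteed *relative error* with respect to the unknown optimal controller. They proposed semi-definite programs (SDPs) for this purpose and pointed out two gaps. Their error bound rests on a condition that involves the optimal controller, so it cannot be evaluated from data. For their most robust program, they obtained no relative error bound.

Later work clarified the rates. Dörfler et al. (2023) gave a direct form of certainty equivalence, with an error bound inversely proportional to the signal-to-noise ratio (SNR). Zeng et al. (2024) showed that the baseline and soft-constrained programs of De Persis and Tesi are statistically inconsistent. Mania et al. (2019) and Simchowitz and Foster (2020) give bounds quadratic in the model error, with constants polynomial in norms of the system. Robust designs bound the absolute cost of all consistent systems (van Waarde et al., 2022). None of these bounds is matched by a lower bound for the data set at hand.

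For Gaussian noise, instance-wise statistical limits are known, and certainty equivalence attains them asymptotically (Wagenmaker et al., 2021; see also He et al., 2026). That is the closest earlier result. Its limit is the trace of a matrix and is easy to compute. With bounded noise, computing the limit becomes the obstacle.

*Our contribution*

Let $\mathcal E_\star$ be the smallest relative error that a linear time-invariant (LTI) controller can guarantee on all consistent systems. Let $\kappa$ be the radius of the model uncertainty times twice the norm of the Riccati solution of a reference model. We assume $\kappa\le1/10$. All numerical constants below are independent of the system and of its dimensions.

(i) *The best guarantee.* For every compact noise set, $\sqrt{\mathcal E_\star}=\omega+O(\kappa^2)$, where $\omega\le2\kappa$ is the radius of an explicit linear image of the consistent set. The LQR gain of a suitable model attains this value up to $O(\kappa^2)$. Thus no direct method returning an LTI controller improves on certainty equivalence at leading order.

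(ii) *A certificate within a factor two.* For energy-bounded noise, an SDP returns a valid bound $\overline{\mathcal E}$ for the least-squares gain, with $\overline{\mathcal E}^{1/2}\le\sqrt{2\mathcal E_\star}+43\kappa^2$. If $\kappa^2\le\rho\,\omega$ with $\rho\le1/100$, then $\overline{\mathcal E}\le(2+180\rho)\mathcal E_\star$.

(iii) *Two is the threshold.* Unless P = NP, no polynomial-time method achieves a factor below two on such data, however small $\rho$ is.

Item (i) is a control counterpart of the theory of central and interpolatory estimators (Milanese and Vicino, 1991). Item (ii) uses the noncommutative Grothendieck inequality (Pisier, 1978; Haagerup, 1985), whose algorithmic role was developed by Naor et al. (2014). For item (iii) we show that the associated optimization problem can be encoded in the sensitivity of a single-input regulator.

*Outline of the paper*

Section 2 recalls two known facts and Section 3 states the problem. Sections 4, 5 and 6 prove items (i), (ii) and (iii). Section 7 covers other controllers and noise bounds, and Section 8 concludes.

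## 2 Notation and auxiliary facts

The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. The Euclidean norm is $|\cdot|$.

Transfer matrices are functions of the unit delay $\lambda$. Let $\mathcal L_2$ be the space of matrix functions on $|\lambda|=1$ with real, square-summable Fourier coefficients. Its inner product $\langle f,g\rangle$ is the mean of $\operatorname{tr}(f^*g)$ over the circle, and its norm is $\|\cdot\|_2$. The subspace without negative powers of $\lambda$ is $\mathcal H_2$, and $\Pi_+$ is the orthogonal projection onto it. We write $\|f\|_\infty=\sup_{|\lambda|=1}\|f(\lambda)\|$.

**Fact 1** (Chuah et al., 2025, Section 4). *Let $G_i,\Upsilon_i$ be finitely many real matrices of the same size, with*
$$\sum_i\Upsilon_i\Upsilon_i^\top\preceq I,\qquad \sum_i\Upsilon_i^\top\Upsilon_i\preceq I. \tag{1}$$
*For independent uniform signs $\chi_i$,*
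$$\sum_i\operatorname{tr}(G_i^\top\Upsilon_i)\le\sqrt2\;\mathbb E\Big\|\sum_i\chi_iG_i\Big\|_1 .$$

This is the sharp noncommutative Khintchine inequality. Haagerup and Musat (2007) had obtained it with constant $\sqrt3$. For completeness, the appendix contains a proof.

**Fact 2** (Briët et al., 2017, Theorem 1.2 and Section 5.1 of the arXiv version). *Let $c<2$. Given a linear map $\mathcal F:\mathbb R^{p\times p}\to\mathbb R^q$, it is NP-hard to approximate $\max_{\|\Upsilon\|\le1}|\mathcal F(\Upsilon)|^2$ within a factor $c$.*

The reference states this for the unsquared norm of the adjoint map.

## 3 Problem definition and data-driven formulation

### 3.1 The best guaranteed relative error

Consider the system
$$x(k+1)=Ax(k)+Bu(k)+d(k),\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,$$
which we identify with $Z=[B\ \ A]$. A *controller* is a causal finite-dimensional LTI law $u=Kx$, static or dynamic. Up to one delay, the closed-loop map from $d$ to $(u,x)$ is
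$$\mathcal T_Z(K)=\begin{bmatrix}K\\ I\end{bmatrix}\big(I-\lambda(A+BK)\big)^{-1}.$$
With $I_x=[0\ \ I]$, it solves
$$(I_x-\lambda Z)\,\mathcal T=I. \tag{2}$$
For one controller and two systems, the resolvent identity gives
$$\mathcal T_Z=\mathcal T_{Z'}+\lambda\mathcal T_{Z'}(Z-Z')\mathcal T_Z=\mathcal T_{Z'}\big(I-\lambda(Z-Z')\mathcal T_{Z'}\big)^{-1}. \tag{3}$$

As in De Persis and Tesi (2021), we use identity weights, so the cost is $\|\mathcal T_Z(K)\|_2^2$. For stabilizable $Z$, let $K_Z$ be the LQR gain and $\Phi_Z=\mathcal T_Z(K_Z)$. By standard LQR theory, $\Phi_Z$ is the minimum-norm solution of (2) in $\mathcal H_2$. The relative error of a stabilizing controller is therefore
$$\mathcal E_Z(K):=\frac{\|\mathcal T_Z(K)\|_2^2-\|\Phi_Z\|_2^2}{\|\Phi_Z\|_2^2}=\frac{\|\mathcal T_Z(K)-\Phi_Z\|_2^2}{\|\Phi_Z\|_2^2}. \tag{4}$$
We set $\mathcal E_Z(K)=\infty$ if the loop is not internally stable.

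The matrices $U_0,X_0,X_1$ collect inputs, states and successor states from one or several trajectories. They satisfy
$$X_1=ZW_0+D_0,\qquad W_0=\begin{bmatrix}U_0\\X_0\end{bmatrix}.$$
We assume that $W_0$ has rank $n+m$ and that the unknown noise $D_0$ lies in a known compact set $\mathcal D$. The consistent systems form the compact set $\mathcal C=\{Z:X_1-ZW_0\in\mathcal D\}$. Define
$$\mathcal E(K)=\sup_{Z\in\mathcal C}\mathcal E_Z(K),\qquad \mathcal E_\star=\inf_K\mathcal E(K).$$
A *certified design* returns a controller $K$ and a number $\overline{\mathcal E}\ge\mathcal E(K)$. Every certified design has $\overline{\mathcal E}\ge\mathcal E_\star$.

Our main example is the *energy bound*
$$\mathcal D=\{D:DD^\top\preceq\Theta\}, \tag{5}$$
which includes $\|D_0\|\le\delta$. Let $\hat Z=X_1W_0^\dagger$ be the least-squares model and $\hat D=X_1-\hat ZW_0$. Then (Bisoffi et al., 2022, Proposition 1)
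$$\mathcal C=\{\hat Z+E\Upsilon F:\|\Upsilon\|\le1\},\qquad E=(\Theta-\hat D\hat D^\top)^{1/2},\quad F=(W_0W_0^\top)^{-1/2}. \tag{6}$$

### 3.2 Data-based quantities

Fix a stabilizable reference model $\hat Z=[\hat B\ \ \hat A]\in\mathcal C$ and a number $\varepsilon$ with $\|Z-\hat Z\|\le\varepsilon$ on $\mathcal C$. The value $2\max_{\mathcal D}\|D\|/\sigma_{\min}(W_0)$ always works. Under (5) we take the least-squares model and $\varepsilon=\|E\|\|F\|$.

Let $\hat K=K_{\hat Z}$ and $A_c=\hat A+\hat B\hat K$. The Riccati solution $X$ and the Gramian $P$ satisfy
$$X=I+\hat K^\top\hat K+A_c^\top XA_c,\qquad \hat K=-\hat B^\top XA_c,\qquad P=I+A_cPA_c^\top. \tag{7}$$
Put $H=I+\hat B^\top X\hat B$. Our signal-to-noise condition is
$$\kappa:=2\|X\|\,\varepsilon\le\tfrac1{10}. \tag{8}$$

The gain $K_Z$ is smooth in $Z$. Differentiating (7) in a direction $\Delta=[\Delta_B\ \ \Delta_A]$, with $\Delta_K=\Delta_A+\Delta_B\hat K$, gives
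$$\begin{aligned}K'(\Delta)&=-H^{-1}\big(\Delta_B^\top XA_c+\hat B^\top X\Delta_K+\hat B^\top X'A_c\big),\\ X'&=A_c^\top X'A_c+\Delta_K^\top XA_c+A_c^\top X\Delta_K.\end{aligned} \tag{9}$$
Define the linear map
$$L(\Delta)=(\operatorname{tr}X)^{-1/2}\,H^{1/2}K'(\Delta)P^{1/2},$$
and let $\omega$ be the radius of the smallest Frobenius ball containing $L(\mathcal C-\hat Z)$.

The centre of a smallest Euclidean ball is a convex combination of contact points. Hence there is a finitely supported random $\mathbf Z\in\mathcal C$, with mean $Z_c$, such that
$$\|L(Z-Z_c)\|_F\le\omega\ \text{ for all }Z\in\mathcal C,\qquad \|L(\mathbf Z-Z_c)\|_F=\omega. \tag{10}$$
If $\mathcal C$ is symmetric about $\hat Z$, as in (6), we can take $Z_c=\hat Z$.

## 4 The best relative error with noisy data

We aim to show that $\sqrt{\mathcal E_\star}$ equals $\omega$ up to order $\kappa^2$. The delicate part is the lower bound. A competing controller has arbitrary order, and we have no bound on its stability margin.

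### 4.1 Stability and performance analysis

We work with closed-loop maps, as in the Youla and system level parametrizations (Dean et al., 2020). Put
$$\Phi=\Phi_{\hat Z},\qquad N=H^{1/2}[I\ \ -\hat K],\qquad \Psi=\left(\begin{bmatrix}I\\0\end{bmatrix}+\lambda\Phi\hat B\right)H^{-1/2}.$$

**Lemma 1.** *The matrices $[\Phi\ \ \Psi]$ and $\begin{bmatrix}I_x-\lambda\hat Z\\N\end{bmatrix}$ are inverse to each other. Moreover, $\Psi^*\Psi=I$ on the circle and $\Pi_+(\Psi^*\Phi)=0$. Every stabilizable $Z$, with Riccati solution $X_Z$, satisfies $\|\Phi_Z\|_\infty\le2\|X_Z\|$.*

*Proof.* See the appendix. ∎

We normalize by $\langle\cdot,\cdot\rangle_\circ=\langle\cdot,\cdot\rangle/\operatorname{tr}X$, so that $\|\Phi\|_\circ=1$. We also write
$$\theta=\frac{1+\kappa}{1-\kappa},\qquad \bar\kappa=\frac{\kappa}{(1-\kappa)^2},\qquad g_Z=N\Phi_Z .$$
Under (8), $\theta\le1+\frac{20}{9}\kappa$ and $\bar\kappa\le1.24\kappa$.

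**Lemma 2.** *Assume (8), and let $Z=\hat Z+\Delta$ with $\|\Delta\|\le\varepsilon$.*

*(a) The gain $\hat K$ stabilizes $Z$. Also $(1+\kappa)^{-1}\le\|\Phi_Z\|_\circ\le(1-\kappa)^{-1}$ and $\varepsilon\|\Phi_Z\|_\infty\le\bar\kappa$.*

*(b) If $K$ stabilizes $Z$ and $v=N\mathcal T_Z(K)$, then*
$$\theta^{-1}\|v-g_Z\|_\circ\le\sqrt{\mathcal E_Z(K)}\le\theta\|v-g_Z\|_\circ .$$

*(c) We have $\|g_Z\|_\circ\le2\bar\kappa$. Also $g_Z=\Pi_+\Gamma_Z$ for some $\Gamma_Z$ with $\varepsilon\|\Gamma_Z\|_\infty\le2\kappa\bar\kappa/(1-\kappa)$.*

*(d) The linear map $\ell(\Delta)=H^{1/2}K'(\Delta)(I-\lambda A_c)^{-1}$ satisfies*
$$\|g_Z-\ell(\Delta)\|_\circ\le9\kappa^2,\qquad \|\ell(\Delta)\|_\circ=\|L(\Delta)\|_F\le2\kappa.$$
*In particular, $\omega\le2\kappa$.*

*Proof.* Let $M=\lambda\Phi\Delta$. By Lemma 1, $\|M\|_\infty\le\kappa$. Thus $S=(I-M)^{-1}$ is stable, and on the circle its singular values lie between $(1+\kappa)^{-1}$ and $(1-\kappa)^{-1}$. By the first claim of Lemma 1, the solutions of (2) in $\mathcal H_2$ are exactly
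$$\mathcal T=S(\Phi+\Psi v),\qquad v\in\mathcal H_2, \tag{11}$$
and $v=N\mathcal T$.

(a) The choice $v=0$ gives $\mathcal T_Z(\hat K)=S\Phi$, so $\hat K$ stabilizes $Z$. For every vector $\xi$,
$$\xi^\top X_Z\xi\le\|S\Phi\xi\|_2^2\le(1-\kappa)^{-2}\xi^\top X\xi.$$
With Lemma 1, this gives both upper bounds. The lower bound follows from (11), because $\Phi$ is orthogonal to $\Psi v$.

(b) By (11), $\mathcal T_Z(K)-\Phi_Z=S\Psi(v-g_Z)$. Now use (4), part (a) and $\Psi^*\Psi=I$.

(c) Since $\Phi_Z$ has minimum norm in (11), we have $\Pi_+(\Psi^*S^*\Phi_Z)=0$. Equation (11) and Lemma 1 also give $\Pi_+(\Psi^*(I-M)\Phi_Z)=g_Z$. Subtracting, and using $S^*-I=S^*M^*$,
$$g_Z=\Pi_+\Gamma_Z,\qquad \Gamma_Z=-\Psi^*(M+S^*M^*)\Phi_Z .$$
Both bounds follow from (a) and $\|M+S^*M^*\|_\infty\le2\kappa/(1-\kappa)$.

(d) Let $\ell_0(\Delta)=-\Pi_+(\Psi^*(M+M^*)\Phi)$. It is linear in $\Delta$, and $\|\ell_0(\Delta)\|_\circ\le2\kappa$. We have
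$$g_Z-\ell_0(\Delta)=-\Pi_+\Big(\Psi^*\big[(M+M^*)(\Phi_Z-\Phi)+S^*(M^*)^2\Phi_Z\big]\Big).$$
The difference $\Phi_Z-\Phi=M\Phi_Z+\Psi g_Z$ has norm at most $3\bar\kappa$. Hence $\|g_Z-\ell_0(\Delta)\|_\circ\le7\kappa\bar\kappa\le9\kappa^2$.

Replacing $(\Delta,\varepsilon)$ by $(t\Delta,t\varepsilon)$ shows that $\ell_0(\Delta)$ is the derivative of $g_{\hat Z+t\Delta}$ at $t=0$. Since
$$g_Z=H^{1/2}(K_Z-\hat K)\big(I-\lambda(A+BK_Z)\big)^{-1},$$
this derivative is $\ell(\Delta)$. The identity $\|\ell(\Delta)\|_\circ=\|L(\Delta)\|_F$ follows from the definition of $P$. ∎

The next lemma says that a single controller cannot follow the variation of $g_Z$ across $\mathcal C$.

**Lemma 3.** *Assume (8). For every controller $K$ and every finitely supported random $Z\in\mathcal C$,*
$$\sigma:=\big(\mathbb E\|g_Z-\mathbb Eg_Z\|_\circ^2\big)^{1/2}\le(1+5\kappa)\sqrt{\mathcal E(K)}.$$

*Proof.* We may assume that $e=\sqrt{\mathcal E(K)}$ is finite. Put
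$$v_Z=N\mathcal T_Z(K),\qquad \hat v=v_{\hat Z},\qquad h_Z=g_Z-\mathbb Eg_Z .$$
Since $\hat Z\in\mathcal C$ and $\mathcal T_{\hat Z}(K)=\Phi+\Psi\hat v$, we have $\|\hat v\|_\circ\le e$. Since $\mathbb Eh_Z=0$,
$$\sigma^2=\mathbb E\langle g_Z-v_Z,h_Z\rangle_\circ+\mathbb E\langle v_Z-\hat v,h_Z\rangle_\circ .$$
The first term is at most $\theta e\sigma$ by Lemma 2(b). For the second, (3) with $\Delta=Z-\hat Z$ gives
$$v_Z-\hat v=\lambda\hat v\Delta\Phi_Z+\lambda\hat v\Delta\big(\mathcal T_Z(K)-\Phi_Z\big).$$
The first summand has norm at most $\bar\kappa e$ by Lemma 2(a).

The second summand is stable and rational, so it lies in $\mathcal H_2$. Its inner product with $h_Z$ therefore equals its inner product with $\Gamma_Z-\mathbb E\Gamma_Z$. Apply $|\operatorname{tr}(\Gamma^*a\Delta b)|\le\|\Gamma\|\|\Delta\|\|a\|_F\|b\|_F$ at each frequency, and then the Cauchy–Schwarz inequality. By (4) and Lemma 2, this inner product is at most
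$$\varepsilon\|\Gamma_Z-\mathbb E\Gamma_Z\|_\infty\,\|\hat v\|_\circ\,\|\mathcal T_Z(K)-\Phi_Z\|_\circ\le\frac{4\kappa\bar\kappa}{1-\kappa}\cdot e\cdot\frac e{1-\kappa}=4\bar\kappa^2e^2 .$$
Hence $\sigma^2\le(\theta+\bar\kappa)e\sigma+4\bar\kappa^2e^2$. Either $\sigma\le e$, or division by $\sigma$ gives $\sigma\le(\theta+\bar\kappa+4\bar\kappa^2)e\le(1+5\kappa)e$. ∎

These lemmas yield the first main result.

**Theorem 1.** *Let $\mathcal D$ be any compact noise set, and assume (8).*

*(i) The gain $\hat K$ stabilizes every consistent system, and $\mathcal E(\hat K)\le4(1+9\kappa)^2\,\mathcal E_\star$.*

*(ii) With $Z_c$ as in (10),*
$$\omega-19\kappa^2\le\sqrt{\mathcal E_\star}\le\sqrt{\mathcal E(K_{Z_c})}\le\omega+38\kappa^2 .$$

*(iii) If $\mathcal C$ is symmetric about $\hat Z$, then $\sqrt{\mathcal E(\hat K)}\le\omega+16\kappa^2$.*

*Proof.* (i) Apply Lemma 3 to the uniform distribution on $\{\hat Z,Z\}$. As $g_{\hat Z}=0$, this gives $\|g_Z\|_\circ\le2(1+5\kappa)\sqrt{\mathcal E_\star}$. Use Lemma 2(b) with $v=0$, and $\theta(1+5\kappa)\le1+9\kappa$.

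(ii) For the random system in (10), Lemma 2(d) gives $\sigma\ge\omega-9\kappa^2$. Lemma 3 and $\omega\le2\kappa$ then give the lower bound.

For the upper bound, note that $\|Z_c-\hat Z\|\le\varepsilon$. For $Z\in\mathcal C$, Lemma 2(a) gives $\|(Z-Z_c)\Phi_{Z_c}\|_\infty\le2\bar\kappa<1/4$. By (3), $K_{Z_c}$ stabilizes $Z$, and $v=N\mathcal T_Z(K_{Z_c})$ satisfies
$$\|v-g_{Z_c}\|_\circ\le\frac{2\bar\kappa}{1-2\bar\kappa}\,\|g_{Z_c}\|_\circ\le9\kappa^2 .$$
By (10) and Lemma 2(d), $\|g_{Z_c}-g_Z\|_\circ\le\omega+18\kappa^2$. Lemma 2(b) now gives the bound $\theta(\omega+27\kappa^2)\le\omega+38\kappa^2$.

(iii) Here $v=0$ and $\|g_Z\|_\circ\le\omega+9\kappa^2$. Finally, $\theta(\omega+9\kappa^2)\le\omega+16\kappa^2$. ∎

### 4.2 Preliminary discussion

Theorem 1 compares direct and indirect designs on each individual data set. The gain of any consistent model satisfying (8) is optimal within an absolute factor. The gain of $Z_c$ is optimal at leading order. Under (5) that gain is $\hat K$, which is also the output of the direct program of Dörfler et al. (2023).

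The value $\omega$ is not determined by $\kappa$. For a scalar system with $\hat A=0$, $\hat B=b$ and $\mathcal C$ a disc of radius $\varepsilon$, we have $\kappa=2\varepsilon$ and $\omega^2=\varepsilon^2b^2/(1+b^2)$. A bound depending only on $\kappa$ can thus be arbitrarily conservative. A tight certificate has to estimate $\omega$ itself.

## 5 Performance verification through two multipliers

Assume now the energy bound (5). Then
$$\omega=\max_{\|\Upsilon\|\le1}\|L(E\Upsilon F)\|_F .$$
The constraint can be written either as $\Upsilon\Upsilon^\top\preceq I$ or as $\Upsilon^\top\Upsilon\preceq I$. We attach a matrix multiplier to each form. Let $Q$ be the symmetric matrix with $\operatorname{vec}(\Upsilon)^\top Q\operatorname{vec}(\Upsilon)=\|L(E\Upsilon F)\|_F^2$, and consider the SDP
$$\begin{aligned}s^2:=\ &\min_{Y_1,Y_2}\ \operatorname{tr}Y_1+\operatorname{tr}Y_2\\ &\text{subject to}\quad Q\preceq I_{n+m}\otimes Y_1+Y_2\otimes I_n,\quad Y_1\succeq0,\quad Y_2\succeq0 .\end{aligned} \tag{12}$$
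Forming $Q$ takes one Riccati equation and $n(n+m)+1$ Lyapunov equations. The size of (12) does not depend on the number of samples. As usual, we count solving these problems to prescribed accuracy as polynomial time.

### 5.1 Tightness of the certificate

**Lemma 4.** *We have $\omega\le s\le\sqrt2\,\omega$. The same holds if $\Upsilon\mapsto L(E\Upsilon F)$ is replaced by any linear map $\mathcal F$ from real matrices to a real Hilbert space, with $\omega$ its norm.*

*Proof.* For feasible $Y_1,Y_2$ and $\|\Upsilon\|\le1$,
$$|\mathcal F(\Upsilon)|^2\le\operatorname{tr}(Y_1\Upsilon\Upsilon^\top)+\operatorname{tr}(Y_2\Upsilon^\top\Upsilon)\le\operatorname{tr}Y_1+\operatorname{tr}Y_2 .$$
Hence $\omega\le s$.

Program (12) is strictly feasible, so its dual attains the value $s^2$. Write an optimal dual variable as $\sum_i\operatorname{vec}(\Upsilon_i)\operatorname{vec}(\Upsilon_i)^\top$. The dual constraints are then exactly (1), and $s^2=\sum_i|\mathcal F(\Upsilon_i)|^2$.

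The adjoint satisfies $\|\mathcal F^*(y)\|_1\le\omega|y|$. Fact 1 with $G_i=\mathcal F^*\mathcal F(\Upsilon_i)$ therefore gives
$$s^2\le\sqrt2\,\omega\;\mathbb E\Big|\sum_i\chi_i\mathcal F(\Upsilon_i)\Big|\le\sqrt2\,\omega s .\qquad∎$$

Both multipliers are needed. For $\mathcal F(\Upsilon)=\Upsilon e_1$, which has norm one, setting $Y_2=0$ forces $\operatorname{tr}Y_1\ge n$.

**Definition 1.** The data are *$\rho$-regular* if (8) holds and $\kappa^2\le\rho\,\omega$.

By Lemma 4, under (8) the computable test $\sqrt2\,\kappa^2\le\rho s$ implies $\rho$-regularity.

**Theorem 2.** *Assume (5) and (8), and let $\overline{\mathcal E}=(s+16\kappa^2)^2$.*

*(i) The pair $(\hat K,\overline{\mathcal E})$ is a certified design, and $\overline{\mathcal E}^{1/2}\le\sqrt{2\mathcal E_\star}+43\kappa^2$.*

*(ii) If the data are $\rho$-regular with $\rho\le1/100$, then*
$$\mathcal E(\hat K)\le(1+110\rho)\,\mathcal E_\star,\qquad \overline{\mathcal E}\le(2+180\rho)\,\mathcal E_\star .$$

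*Proof.* Theorem 1 and Lemma 4 give
$$\omega-19\kappa^2\le\sqrt{\mathcal E_\star}\le\sqrt{\mathcal E(\hat K)}\le\omega+16\kappa^2\le\overline{\mathcal E}^{1/2}\le\sqrt2\,\omega+16\kappa^2 .$$
This proves (i), since $19\sqrt2+16<43$. In (ii), the two ratios are at most
$$\Big(\frac{1+16\rho}{1-19\rho}\Big)^2\le1+110\rho,\qquad \Big(\frac{\sqrt2+16\rho}{1-19\rho}\Big)^2\le2+180\rho.\qquad∎$$

### 5.2 Large signal-to-noise ratio

Well-conditioned experiments become regular as the noise decreases.

**Corollary 1.** *Fix a stabilizable true system with $A\ne0$. Consider experiments with $\Theta=\delta^2I$, $\|D_0\|\le\delta/2$, and uniformly bounded condition number of $W_0$. As $\mathrm{SNR}:=\sigma_{\min}(W_0)/\delta\to\infty$,*
$$\mathcal E(\hat K)\le\big(1+O(\mathrm{SNR}^{-1})\big)\mathcal E_\star,\qquad \overline{\mathcal E}\le\big(2+O(\mathrm{SNR}^{-1})\big)\mathcal E_\star .$$

*Proof.* We have $\varepsilon\le\mathrm{SNR}^{-1}$, so $\hat Z$ tends to the true system. Since $\|\hat D\|\le\delta/2$, the product $c$ of the condition numbers of $E$ and $F$ is bounded. By (6), $\mathcal C-\hat Z$ contains the ball of radius $\varepsilon/c$.

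Take $\Delta=\Delta_B[I\ \ -\hat K]$. Then $\Delta_K=0$ and $K'(\Delta)=-H^{-1}\Delta_B^\top XA_c$. Using $1+\|\hat K\|^2\le\|X\|$ and $P\succeq I$, a suitable rank-one $\Delta_B$ gives
$$\omega\ge\frac{\varepsilon\,\|XA_c\|}{c\,(\|X\|\|H\|\operatorname{tr}X)^{1/2}} .$$
By (7), an optimal closed-loop matrix vanishes only if the open-loop matrix does. Hence $A_c$ has a nonzero limit, and $\kappa^2/\omega=O(\varepsilon)$. Apply Theorem 2(ii). ∎

## 6 The factor two cannot be improved

We now encode an arbitrary instance of Fact 2 in a data set. Fix a small constant $\eta>0$.

### 6.1 Preparing the instance

Write the given nonzero map, with values in row vectors, as
$$\mathcal F(\Upsilon)=\sum_{k=1}^pe_k^\top\Upsilon N_k,\qquad N_k\in\mathbb R^{p\times q},$$
and let $\nu$ be its norm. Row $j$ of $N_k$ is $\mathcal F(e_ke_j^\top)$, so it has norm at most $\nu$.

Scale the largest coefficient to a large enough polynomial in $p,q$, and round all coefficients. The rounding changes $\nu$ by a factor arbitrarily close to one. We may thus assume that the coefficients are polynomially bounded integers and that $\nu\ge1$.

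We may also assume that
$$\sum_k\|N_k\|_F^2\le\eta\nu^2. \tag{13}$$
Indeed, the left side is always at most $p^2\nu^2$. Replace $\mathcal F$ by $\Upsilon\mapsto\sum_{i=1}^R\mathcal F(\Upsilon_{ii})$, where $\Upsilon_{ii}$ are the diagonal blocks of an $Rp\times Rp$ matrix. This multiplies $\nu^2$ by $R^2$ and the left side of (13) by $R$. So $R=\lceil p^2/\eta\rceil$ suffices. We keep the symbols $p,N_k,\nu$ for the new instance.

### 6.2 The system and its data

Let $t_k=k+2pk^2$ for $1\le k\le p$, and $h=t_p+1$. The differences $t_l-t_k$ with $l>k$ are distinct: the residue modulo $2p$ gives $l-k$, and the quotient then gives $l+k$.

Let $(A_0,B_0)$ be the system with states $z_t\in\mathbb R$, $r_t\in\mathbb R^q$, $y\in\mathbb R^p$ and dynamics
$$\begin{aligned}z_0^+&=u,& z_t^+&=z_{t-1}\quad(1\le t\le h),\\ r_0^+&=0,& r_t^+&=r_{t-1}\quad(1\le t\le h-2),\qquad y^+=\sum_kN_kr_{t_k-1}.\end{aligned}$$
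It consists of an actuated delay line and a separate filter, and $A_0^{h+1}=0$.

For an integer $\Lambda\ge2$, let $\Sigma$ be the diagonal matrix that scales the states as follows.

| state | $z_{t_1},\dots,z_{t_p}$ | $z_h$ | other $z_t$ | $r_0$ | other $r_t$ | $y$ |
|---|---|---|---|---|---|---|
| factor | $1$ | $\Lambda^3$ | $\Lambda$ | $1$ | $\Lambda$ | $\Lambda^4$ |

Put $\hat A=\Sigma A_0\Sigma^{-1}$ and $\hat B=\Sigma B_0$. The data are the $n+1$ one-step experiments
$$W_0=I,\qquad X_1=[\hat B\ \ \hat A],\qquad \Theta=\delta^2I. \tag{14}$$
Thus $\mathcal C$ is the spectral-norm ball of radius $\delta$ about $[\hat B\ \ \hat A]$.

**Lemma 5.** *There is a polynomial $\Lambda=\Lambda(p,q)$, depending on $\eta$, for which the data (14) have $\hat K=0$, $X=\sum_t(\hat A^t)^\top\hat A^t$, and*
$$(1-\eta)\nu\le\frac{(H\operatorname{tr}X)^{1/2}}{\delta\Lambda^{10}}\;\omega\le(1+2\eta)\nu .$$

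*Proof.* Let $b_t$ be the coordinate vector of $z_t$ and $\alpha_t$ its scale factor. With $X=\sum_t(\hat A^t)^\top\hat A^t$,
$$\hat A^t\hat B=\alpha_tb_t,\qquad Xb_t=\alpha_t^{-2}\Big(\sum_{i\ge t}\alpha_i^2\Big)b_t\qquad(0\le t\le h).$$
Since $b_0^\top\hat A=0$, we get $\hat B^\top X\hat A=0$. So $X$ is the Riccati solution, $\hat K=0$ and $A_c=\hat A$.

In the rest of the proof, $O(\cdot)$ hides factors polynomial in $p,q$ and independent of $\Lambda$. Let $C_y$ and $C_r$ select $y$ and $r_0$ from the state. Put $G_t=N_k$ if $t=t_k$, and $G_t=0$ for all other $t$. From the table,
$$\hat A^t=\Lambda^4C_y^\top G_tC_r+O(\Lambda^3),\qquad X\hat A^t=\sum_i(\hat A^i)^\top\hat A^{i+t}=O(\Lambda^8),$$
$$X\hat A^t\hat B=\begin{cases}\Lambda^6b_t+O(\Lambda^5),&t\in\{t_1,\dots,t_p\},\\ O(\Lambda^5),&\text{otherwise.}\end{cases}$$

Let $\|\Delta\|\le1$ and $j\ge0$. Solving the Lyapunov equation in (9) gives
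$$-HK'(\Delta)\hat A^j=\Delta_B^\top X\hat A^{j+1}+\sum_{t\ge0}(X\hat A^t\hat B)^\top\Delta_A\hat A^{t+j}+\sum_{t\ge0}(\hat A^t\hat B)^\top\Delta_A^\top X\hat A^{t+j+2}.$$
The first term is $O(\Lambda^8)$. In the last sum only $t\le h-2$ contributes, and there $\alpha_t\le\Lambda$, so that sum is $O(\Lambda^9)$. Let $\Upsilon$ be the submatrix of $\Delta_A$ with rows $z_{t_1},\dots,z_{t_p}$ and columns $y$. Then
$$-HK'(\Delta)\hat A^j=\Lambda^{10}\sum_ke_k^\top\Upsilon G_{t_k+j}C_r+O(\Lambda^9). \tag{15}$$

For each $j>0$, at most one pair $k<l$ has $t_k+j=t_l$. Hence
$$\sum_{j\ge0}\Big|\sum_ke_k^\top\Upsilon G_{t_k+j}\Big|^2=|\mathcal F(\Upsilon)|^2+\sum_{k<l}|e_k^\top\Upsilon N_l|^2 . \tag{16}$$
The last sum is at most $\sum_l\|\Upsilon N_l\|_F^2\le\eta\nu^2$, by (13). As $\Delta$ ranges over the unit ball, so does $\Upsilon$. The maximum of (16) therefore lies between $\nu^2$ and $(1+\eta)\nu^2$.

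Finally, $H$ is a scalar and $P=\sum_{j=0}^h\hat A^j(\hat A^j)^\top$, so
$$H\operatorname{tr}X\,\|L(\Delta)\|_F^2=\sum_{j=0}^h|HK'(\Delta)\hat A^j|^2 .$$
By (15), the middle quantity in the statement differs from the square root of the maximum of (16) by $O(1/\Lambda)$. A polynomially large $\Lambda$ makes this difference at most $\eta\le\eta\nu$. ∎

**Theorem 3.** *Fix $\rho>0$ and $1\le c<2$. Given $\rho$-regular data with an energy bound, it is NP-hard to compute a number in $[\mathcal E_\star,c\,\mathcal E_\star]$. This holds even if $m=1$, $W_0=I$, $\Theta=\delta^2I$, $\hat A$ is nilpotent, and all entries are ratios of polynomially bounded integers.*

*In particular, unless P = NP, no polynomial-time certified design has $\overline{\mathcal E}\le c\,\mathcal E_\star$ on all $\rho$-regular data.*

*Proof.* Build (14) from an instance of Fact 2. The numbers $H$ and $\operatorname{tr}X$ are rational, polynomially bounded, computable in polynomial time, and independent of $\delta$.

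Both $\kappa=2\|X\|\delta$ and $\omega$ are proportional to $\delta$. By Lemma 5 and $\nu\ge1$, an inverse-polynomial $\delta$ makes the data $\min(\rho,\eta)$-regular. Theorem 1 then gives
$$(1-19\eta)\,\omega\le\sqrt{\mathcal E_\star}\le(1+16\eta)\,\omega .$$
Multiply a number in $[\mathcal E_\star,c\,\mathcal E_\star]$ by $H\operatorname{tr}X/(\delta^2\Lambda^{20})$. By Lemma 5, the result approximates $\nu^2$ within a factor that tends to $c$ as $\eta\to0$. For small enough $\eta$ this factor is below two, and Fact 2 applies. ∎

Theorems 2 and 3 together show that, unless P = NP, the best polynomial-time factor on $\rho$-regular data lies in $[2,\,2+180\rho]$ for $\rho\le1/100$.

## 7 Other controllers, other noise bounds and nonlinear systems

### 7.1 Verifying a given controller

The same program estimates the relative error of controllers designed by other methods.

Let $K$ stabilize $\hat Z$, and put $\hat v=N\mathcal T_{\hat Z}(K)$ and $\beta=\varepsilon\|\mathcal T_{\hat Z}(K)\|_\infty$. Let $s_K^2$ be the value of the program (12) associated with the linear map
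$$\begin{bmatrix}t&*\\ *&\Upsilon\end{bmatrix}\longmapsto t\hat v-\ell(E\Upsilon F), \tag{17}$$
where $t$ is a scalar and the image carries the norm $\|\cdot\|_\circ$. Its quadratic form is again computed from Gramians.

**Corollary 2.** *Assume (5), (8) and $\beta<1/2$. Then $K$ stabilizes every consistent system, and*
$$\frac1\theta\left(\frac{1-2\beta}{1-\beta}\cdot\frac{s_K}{\sqrt2}-9\kappa^2\right)\le\sqrt{\mathcal E(K)}\le\theta\left(\frac{s_K}{1-\beta}+9\kappa^2\right).$$

*Proof.* By convexity and symmetry, the norm of (17) is
$$\omega_K=\max_{\|\Upsilon\|\le1}\|\hat v-\ell(E\Upsilon F)\|_\circ\ge\|\hat v\|_\circ .$$
Lemma 4 gives $\omega_K\le s_K\le\sqrt2\,\omega_K$. The small-gain theorem gives stability. By (3), $\|N\mathcal T_Z(K)-\hat v\|_\circ\le\beta\omega_K/(1-\beta)$ for $Z\in\mathcal C$. Now apply Lemma 2(b) and (d), and maximize over $Z$. ∎

Under these conditions, Corollary 2 closes both gaps recalled in Section 1. It gives computable upper and lower error bounds for the gains returned by the soft-constrained and S-procedure programs of De Persis and Tesi (2021).

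### 7.2 Frobenius noise bounds

The threshold depends on the noise model. If $\mathcal D=\{D:\|D\|_F\le\delta\}$, then
$$\mathcal C=\{\hat Z+r\Upsilon F:\|\Upsilon\|_F\le1\},\qquad r^2=\delta^2-\|\hat D\|_F^2 ,$$
with $\hat Z$ the least-squares model. Now $\omega$ is the largest singular value of $\Upsilon\mapsto rL(\Upsilon F)$. By Theorem 1, $(\omega+16\kappa^2)^2$ is a certificate within a factor $1+110\rho$ on $\rho$-regular data with $\rho\le1/100$.

### 7.3 Nonlinear systems

Following De Persis and Tesi (2021), the Taylor remainder of a smooth system near a known equilibrium can be included in $D_0$. If the resulting matrix lies in $\mathcal D$, Theorems 1 and 2 apply to the LQR problem of the linearization.

## 8 Concluding remarks

With small energy-bounded noise, finding a good regulator is easier than certifying it. On regular data, certainty equivalence attains the best guaranteed relative error up to a factor tending to one. The best polynomial-time certificate loses a factor tending to two, unless P = NP, and one SDP attains that factor.

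We have not determined the threshold when (8) fails, or when $\omega$ is of order $\kappa^2$ or smaller. The hardness proof also uses several experiments, so data from a single trajectory may admit tighter certificates.

## A Appendix

*Proof of Lemma 1.* Direct multiplication gives
$$(I_x-\lambda\hat Z)\Phi=I,\qquad (I_x-\lambda\hat Z)\Psi=0,\qquad N\Phi=0,\qquad N\Psi=I.$$
Both block matrices are square, which proves the first claim.

The Riccati equation can be written as $I=N^\top N+I_x^\top XI_x-\hat Z^\top X\hat Z$. Multiply it by $\Psi^*$ on the left, and by $\Psi$ or $\Phi$ on the right. Using $I_x\Psi=\lambda\hat Z\Psi$ and $|\lambda|=1$, we obtain
$$\Psi^*\Psi=I,\qquad \Psi^*\Phi=(I_x\Psi)^*X.$$
The last function has only negative powers of $\lambda$, since $I_x\Psi$ is stable and vanishes at $\lambda=0$.

It suffices to prove the final claim for $\hat Z$, as the argument uses only (7). For $|\lambda|=1$ and a complex vector $\xi$, put $x=(I-\lambda A_c)^{-1}\xi$. Then
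$$|\Phi\xi|^2=x^*Xx-(x-\xi)^*X(x-\xi)\le2\|X\||\xi||x|\le2\|X\||\xi||\Phi\xi|.\qquad∎$$

*Proof of Fact 1.* No novelty is claimed for this proof. It uses the spectral gap argument of Latała and Oleszkiewicz (1994).

Replacing each matrix $G$ by $\begin{bmatrix}0&G\\G^\top&0\end{bmatrix}$ doubles both sides, so we may assume that all matrices are symmetric. On tuples $G=(G_i)$ of symmetric matrices, define two norms:
$$a(G)=\max\Big\{\sum_i\operatorname{tr}(G_i\Upsilon_i):\Upsilon_i=\Upsilon_i^\top,\ \sum_i\Upsilon_i^2\preceq I\Big\},\qquad b(G)=\mathbb E\Big\|\sum_i\chi_iG_i\Big\|_1 .$$
Choose $G\ne0$ maximizing $c=a(G)/b(G)$. Put
$$Y=\sum_i\chi_iG_i,\qquad V=(Y^2)^{1/2},\qquad R=\mathbb EV,\qquad \sigma^2=\sum_i\|G_i\|_F^2=\mathbb E\|V\|_F^2 .$$

Let $V^{(i)}$ be $V$ with $\chi_i$ reversed. The function $V$ is even in the signs, so its nonconstant Walsh terms have degree at least two. The absolute value of symmetric matrices is 1-Lipschitz in the Frobenius norm. Therefore
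$$2(\sigma^2-\|R\|_F^2)\le\tfrac14\sum_i\mathbb E\|V-V^{(i)}\|_F^2\le\sigma^2 ,$$
which gives $\sigma\le\sqrt2\|R\|_F$.

Let $G_i(t)=(I-tR)G_i(I-tR)$ for $t>0$. Splitting $Y$ into its positive and negative parts gives
$$b(G(t))\le\operatorname{tr}\big((I-tR)R(I-tR)\big)=b(G)-2t\|R\|_F^2+O(t^2).$$
Let $(\Upsilon_i)$ attain $a(G)$. The Cauchy–Schwarz inequality gives $\sum_i\operatorname{tr}(G_i\Upsilon_iR)\le\sigma\|R\|_F$, so
$$a(G(t))\ge a(G)-2t\sigma\|R\|_F-O(t^2).$$
Since $a(G(t))\le c\,b(G(t))$, letting $t\downarrow0$ yields $c\le\sigma/\|R\|_F\le\sqrt2$. ∎

## References

Bisoffi, A., De Persis, C., Tesi, P. (2022). Data-driven control via Petersen's lemma. *Automatica* 145. arXiv:2109.12175.

Briët, J., Regev, O., Saket, R. (2017). Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing* 13. arXiv:1412.4413.

Chuah, C. Y., Liu, Z.-C., Mei, T. (2025). Sharp operator Khintchine inequality and $Z_2$ property. arXiv:2503.03187.

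De Persis, C., Tesi, P. (2021). Low-complexity learning of linear quadratic regulators from noisy data. *Automatica* 128. arXiv:2005.01082.

Dean, S., Mania, H., Matni, N., Recht, B., Tu, S. (2020). On the sample complexity of the linear quadratic regulator. *Foundations of Computational Mathematics* 20.

Dörfler, F., Tesi, P., De Persis, C. (2023). On the certainty-equivalence approach to direct data-driven LQR design. *IEEE Transactions on Automatic Control* 68.

Haagerup, U. (1985). The Grothendieck inequality for bilinear forms on C\*-algebras. *Advances in Mathematics* 56.

Haagerup, U., Musat, M. (2007). On the best constants in noncommutative Khintchine-type inequalities. *Journal of Functional Analysis* 250.

He, J., Zhao, F., Li, Y., Ju, Y., Dörfler, F., Hjalmarsson, H. (2026). Fundamental limitations of data-driven control: a statistical decision perspective. arXiv:2608.01098.

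Latała, R., Oleszkiewicz, K. (1994). On the best constant in the Khinchin–Kahane inequality. *Studia Mathematica* 109.

Mania, H., Tu, S., Recht, B. (2019). Certainty equivalence is efficient for linear quadratic control. *NeurIPS*.

Milanese, M., Vicino, A. (1991). Optimal estimation theory for dynamic systems with set membership uncertainty: an overview. *Automatica* 27.

Naor, A., Regev, O., Vidick, T. (2014). Efficient rounding for the noncommutative Grothendieck inequality. *Theory of Computing* 10.

Pisier, G. (1978). Grothendieck's theorem for noncommutative C\*-algebras, with an appendix on Grothendieck's constants. *Journal of Functional Analysis* 29.

Simchowitz, M., Foster, D. (2020). Naive exploration is optimal for online LQR. *ICML*.

van Waarde, H. J., Camlibel, M. K., Mesbahi, M. (2022). From noisy data to feedback controllers: nonconservative design via a matrix S-lemma. *IEEE Transactions on Automatic Control* 67.

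Wagenmaker, A., Simchowitz, M., Jamieson, K. (2021). Task-optimal exploration in linear dynamical systems. *ICML*.

Zeng, X., Bako, L., Ozay, N. (2024). Noise sensitivity of the semidefinite programs for direct data-driven LQR. arXiv:2412.19705.
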